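# Minimax Optimal Calibration for General Smooth Functionals Under Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

A target moment of an $s$-smooth function on $[0,1]^d$ can be estimated at the rate $n^{-1/2-s/d}$ from $n$ noiseless labels collected under a source distribution. Zhang, Liu, Wang and Teng asked whether two-stage calibration stays optimal for more complex functionals. We answer this question one functional at a time, for Hölder classes and known distributions. When $s\ge d/6$, the minimax risk of every non-constant functional with a sufficiently smooth influence function is $n^{-1/2-s/d}$ plus an explicit seminorm of its Hessian. This holds up to logarithmic factors and an arbitrarily small change of the Hölder radius, and a two-stage algorithm attains the bound. The threshold $d/6$ is sharp. For quadratic functionals the formula holds at every smoothness. It follows that the moment rate is attainable for all smooth functionals if and only if $s\ge d/4$. Below this threshold it already fails for the second moment of a treatment effect, and i.i.d. labels are polynomially worse than chosen ones.

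## 1 Introduction

Under *covariate shift*, labels are collected under a source distribution $\mathbb P^\circ$, while the quantity of interest is defined under a target distribution $\mathbb P^*$. Building on Blanchet et al. (2023), Zhang et al. (2025) studied the moment $\mathbb E_{\mathbb P^*}[f^q(X)]$ when the labels $y_i=f(x_i)$ carry no noise. They fit $f$ on one part of the sample and average reweighted residuals on the other. In the smooth regime the error is $n^{-1/2-s/d}$. They left general functionals as an open direction.

A moment is a very special functional, because one label reveals the integrand $f^q(x)$. The integrand in a moment of a treatment effect involves two potential outcomes, and no unit reveals both. Autocorrelations, Sobol' indices and outputs of differential equations likewise couple the values of $f$ at different points. This leads to the following question:

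*Given a smooth functional, how accurately can it be estimated from noiseless source labels, and which calibration achieves that accuracy?*

The paper makes three contributions. All rates are stated up to logarithmic factors.

<u>Contribution I</u>: **A minimax lower bound for each functional.** We define a seminorm $\kappa_n$ on quadratic forms. It charges separately for the diagonal of the form, for close pairs of points, and for distant pairs. For a functional $\Phi$ of smoothness four and any $f$ in the interior of the Hölder ball, the minimax risk satisfies
$$R_n(\Phi)+n^{-1/2-s/d}+n^{-4s/d}\gtrsim\kappa_n(D^2\Phi(f)).$$

<u>Contribution II</u>: **A two-stage algorithm that attains the bound.** The second stage calibrates with residuals, products of residuals, and squared differences of neighbouring residuals. For $s\ge d/6$ the two bounds identify the minimax rate as
$$n^{-1/2-s/d}+\sup_f\kappa_n(D^2\Phi(f)),$$
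in the sense of Corollary 1. For $s<d/6$ this formula can fail.

<u>Contribution III</u>: **The exact range of the moment rate, and the price of not choosing the covariates.** Over functionals of smoothness $\gamma$, the worst-case exponent is
$$\min\Big\{\frac12+\frac sd,\ \frac{\gamma s}d,\ \frac{2s}d+\frac{2s}{d+4s}\Big\}.$$
The last term is forced by moments of a treatment effect. If the covariates can be chosen, it improves to $4s/d$ and no further.

Section 2 reviews earlier work, and Section 3 sets up the problem. Section 4 gives the lower bound and the algorithm. Section 5 derives explicit rates, and Section 6 concludes. Proofs are in the appendix.

## 2 Related Work

**Functionals from noiseless labels.** The rate $n^{-1/2-s/d}$ for integrals is due to Bakhvalov (1959). Krieg et al. (2022) showed that i.i.d. points are essentially as good as chosen points for integration and approximation. The nonlinear results closest to ours concern norms and moments (Heinrich, 2018; Blanchet et al., 2023; Zhang et al., 2025), which reduce to integrals of a function of the label. Gao and Han (2020) allow vanishing noise, but estimate the whole treatment effect function. We know of no earlier characterization of the noiseless minimax risk of a general nonlinear functional.

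**Higher-order calibration.** With noisy data, unbiased estimation of Taylor terms goes back to Ibragimov et al. (1986). See also Nemirovski (2000), Robins et al. (2008) and Koltchinskii and Zhilova (2021). The threshold $d/4$ is familiar from quadratic functionals (Bickel and Ritov, 1988; Donoho and Nussbaum, 1990). In white noise, $\int f^2$ is among the hardest quadratic functionals. Here it is among the easiest, so our results cannot be obtained by rescaling a noise level.

We borrow several ideas. Multiresolution truncation of cubic terms appears in Kerkyacharian and Picard (1996) and Robins et al. (2008). Close-pair differences are used in variance estimation (Shen et al., 2020; Aronow and Lopatto, 2026). Our duality step follows Donoho (1994), and Gaussian priors built from a dual solution appear in Juditsky and Nemirovski (2018). Theorem 4 uses Nemirovski's packing argument, multilevel sampling (Heinrich, 1998), and a lower bound of Aaronson and Ambainis (2018).

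## 3 Notation and Setup

**Notation.** Let $\Omega=[0,1]^d$, and let $\|\cdot\|_2$ be the Lebesgue $L^2$ norm on any power of $\Omega$. Fix $s>0$ and put $\ell=\lceil s\rceil-1$. The Hölder ball $\mathcal F$ consists of the functions whose derivatives of order at most $\ell$ are bounded by one, and whose derivatives of order $\ell$ are $(s-\ell)$-Hölder with constant one. For integer $s$ this is a ball of $\mathcal W^{s,\infty}(\Omega)$. Throughout,
$$a=s/d,\qquad h=n^{-1/d},\qquad \varepsilon=h^s=n^{-a},\qquad N=n/\varepsilon^2,\qquad \alpha=\min\{s,1\}.$$
We write $u\lesssim v$ for $u\le C(\log n)^Cv$, and $u\approx v$ if this holds in both directions. The symbol $\asymp$ hides constants only. Constants depend on $d,s$ and the parameters $\gamma,\theta,\underline b,\bar b$ below. In statements about a fixed functional they may also depend on it. We always take $n$ large.

**Problem Setup.** We observe $\mathcal S=\{(x_i,y_i=f(x_i))\}_{i=1}^n$, where $f\in\mathcal F$. The $x_i$ are i.i.d. from a known source density with $0<\underline b\le p^\circ\le\bar b$. The known target density $p^*$ is part of the definition of the functional $\Phi$. The minimax risk is
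$$R_n(\Phi)=\inf_T\sup_{f\in\mathcal F}\big(\mathbb E|T(\mathcal S)-\Phi(f)|^2\big)^{1/2}.$$

For a symmetric $j$-linear form $A$ on $L^\infty(\Omega)$, let $\|A\|_*$ be the least constant such that
$$|A(g_1,\dots,g_j)|\le\|A\|_*\|g_1\|_2\prod_{i\ge2}\|g_i\|_\infty .$$
We identify a bilinear form with an operator from $L^\infty$ to $L^2$.

**Definition 1 (Smooth functionals).** Let $\gamma>1$ and $J=\lceil\gamma\rceil-1$. The class $\mathcal C^\gamma$ consists of the functionals $\Phi$ on $\{f\in L^\infty:\|f\|_\infty<2\}$ that are $J$ times Fréchet differentiable and satisfy
$$|\Phi|\le1,\qquad \max_{1\le j\le J}\|D^j\Phi(f)\|_*\le1,\qquad \|D^J\Phi(f)-D^J\Phi(f')\|_*\le\|f-f'\|_\infty^{\gamma-J}.$$

In words, $\Phi$ has a square-integrable influence function that varies smoothly under uniform perturbations of $f$. Up to a constant multiple, the class contains every functional with bounded derivatives on balls of $L^2$. It also contains every target moment, provided that the likelihood ratio $w=p^*/p^\circ$ has a bounded second moment. The ratio itself need not be bounded.

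Up to a logarithmic factor, the first stage will leave a residual in
$$\mathcal G=\{g\in\mathcal F:\|g\|_\infty\le\varepsilon\}.$$
Such a residual changes little over distances below $h$. We measure this by
$$\varrho(x,x')=\min\{1,|x-x'|/h\}^\alpha .$$
If $s<d/4$, then $4\alpha<d$, and therefore
$$\sup_x\int_{|x-x'|\le2h}\varrho(x,x')^{-4}\,dx'\le C/n.\tag{1}$$

**Definition 2 (Calibration cost).** For $s<d/4$ and a symmetric bilinear form $A$, let
$$\kappa_n(A)=\inf_{v,H}\Big\{\sup_{g\in\mathcal G}\Big|A(g,g)-\int vg^2-\iint H\,g\otimes g\Big|+\varepsilon^2\Big(\frac{\|v\|_2^2}{n}+\frac{\|\varrho^2H\|_2^2}{n^2}\Big)^{1/2}\Big\}.\tag{2}$$
The infimum is over $v\in L^2(\Omega)$ and kernels $H$ with $\varrho^2H\in L^2(\Omega^2)$. For $0<\theta\le1$, put
$$\bar\kappa_n(\Phi,\theta)=\sup_{f\in\theta\mathcal F}\kappa_n(D^2\Phi(f)).$$
If $s\ge d/4$ or $\gamma\le2$, put $\bar\kappa_n=0$.

Finally, let
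$$r_n=n^{-1/2-a}+n^{-\min\{\gamma,4\}a}.$$
Theorem 4 shows that $r_n$ is the worst-case risk when the covariates can be chosen freely.

## 4 Minimax lower bound and its attainability

We give the lower bound in Section 4.1 and the matching algorithm in Section 4.2. Section 4.3 combines them.

### 4.1 Minimax lower bound

**Theorem 1 (Lower bound for each functional).** *Let $\gamma>1$ and $0<\theta<1$. Uniformly over $\Phi\in\mathcal C^\gamma$,*
$$R_n(\Phi)+r_n\gtrsim\bar\kappa_n(\Phi,\theta).$$
*For polynomials of degree at most two, $r_n$ may be replaced by $n^{-1/2-a}$. Moreover, if $\Phi\in\mathcal C^\gamma$ is fixed and not constant on $\mathcal F$, then $\liminf_n n^{1/2+a}R_n(\Phi)>0$.*

Formula (2) lists three ways of learning a quadratic form from labels. Theorem 1 says that no other use of the data does better.

**Diagonal.** One label reveals $g(x)^2$, so the term $\int vg^2$ costs only a Monte Carlo error. The Hessian of a moment has this form.

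**Distant pairs.** The sample contains about $n^2$ pairs, and each reveals a product $g(x)g(x')$ of size $\varepsilon^2$. This costs $\varepsilon^2\|H\|_2/n$.

**Close pairs.** Once the diagonal is known, a product can be traded for the squared difference $(g(x)-g(x'))^2$. This is smaller by the factor $\varrho^2$.

### 4.2 Attainability

**Theorem 2 (Upper bound for each functional).** *Let $\gamma>1$. Uniformly over $\Phi\in\mathcal C^\gamma$, the output $\hat\Phi$ of Algorithm 1 satisfies*
$$\sup_{f\in\mathcal F}\big(\mathbb E|\hat\Phi-\Phi(f)|^2\big)^{1/2}\lesssim r_n+\bar\kappa_n(\Phi,1).$$
*For polynomials of degree at most two, $r_n$ may be replaced by $n^{-1/2-a}$.*

**Construction Procedure.** Split $\mathcal S$ into parts $\mathcal S_1,\mathcal S_2,\mathcal S_3$ of size $m=\lfloor n/3\rfloor$. The first stage fits $\hat f$ on $\mathcal S_1$. The residual $g=f-\hat f$ is known at every sample point. With high probability it lies in $\Lambda_0\mathcal G$, where $\Lambda_0=C(\log n)^a$.

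The second stage estimates the Taylor terms $A_j(g,\dots,g)$, where $A_j=D^j\Phi(\hat f)$. For a function $u$ on $\Omega^j$, define
$$U_j(u)=\frac{(m-j)!}{m!}\sum\frac{u(x_{i_1},\dots,x_{i_j})}{p^\circ(x_{i_1})\cdots p^\circ(x_{i_j})},$$
where the sum runs over distinct indices in $\mathcal S_3$. The linear term is estimated by $U_1(\varphi g)$, where $\varphi\in L^2$ represents $A_1$. For $\Phi(f)=\mathbb E_{\mathbb P^*}f$ this is the calibration of Zhang et al. (2025).

Now let $s<d/4$ and $A=A_2$. Choose $v$ and a symmetric $H$ that attain (2) within $\varepsilon^2/\sqrt n$. Write $H=H_0+H_1$, where $H_0=H\mathbb 1\{|x-x'|<h\}$, and regard both kernels as integral operators. Use $\mathcal S_2$ to compute
$$\hat g\in\arg\min_{u\in\Lambda_0\mathcal G}\Big\|H_1u-\frac1m\sum_{i\in\mathcal S_2}\frac{H_1(\cdot,x_i)g(x_i)}{p^\circ(x_i)}\Big\|_2 .\tag{3}$$
With $e=g-\hat g$, the estimate of $A(g,g)$ is
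$$\hat A_2=A(\hat g,\hat g)+U_1\big(2e\,A\hat g+(v+H_0\mathbf 1)e^2\big)+U_2\Big(H_1\,e\otimes e-\tfrac12H_0\,(e(x)-e(x'))^2\Big).\tag{4}$$

**Algorithm 1 (Calibration for a smooth functional).**

1. **Input:** labeled data $\mathcal S$, split into three parts.
2. In a fixed finite $\varepsilon$-net of $\mathcal F$ for the uniform norm, find $\hat f\in\mathcal F$ minimizing $\max_{i\in\mathcal S_1}|y_i-\hat f(x_i)|$.
3. Compute $\hat A_1=U_1(\varphi g)$.
4. If $\gamma>2$, compute $\hat A_2$. Use (4) when $s<d/4$, and Lemma 4 with $W=n^{1/(1+4a)}$ otherwise.
5. If $\gamma>3$, compute $\hat A_3$ by Lemma 4 with $W=n^{2/3}$.
6. **Output:** $\Phi(\hat f)+\sum_j\hat A_j/j!$, clipped to $[-1,1]$.

### 4.3 The exact rate and its range

**Corollary 1 (Exact minimax rate).** *Let $\Phi\in\mathcal C^4$ be fixed and not constant on $\mathcal F$. Suppose that $s\ge d/6$, or that $\Phi$ is a polynomial of degree at most two. Then, for every $\theta<1$,*
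$$n^{-1/2-a}+\bar\kappa_n(\Phi,\theta)\lesssim R_n(\Phi)\lesssim n^{-1/2-a}+\bar\kappa_n(\Phi,1).$$
*If $\Phi$ is a polynomial, the two sides have the same order.*

*Proof.* For $a\ge1/6$ we have $4a\ge1/2+a$, so the bounds follow from Theorems 1 and 2. If $\Phi$ is a polynomial, Lagrange interpolation writes $D^2\Phi(f)$ as a fixed linear combination of forms $D^2\Phi(t_if)$ with $t_i\in[0,\theta]$. It remains to note that $\kappa_n$ is a seminorm. ∎

The uniform bounds cannot be extended below $d/6$ with $n^{-1/2-a}$ in place of $r_n$.

**Proposition 1 (The threshold $d/6$ is sharp).** *Let $s<d/6$. There are $\delta>0$ and cubic polynomials $\Phi_n\in\mathcal C^4$ such that*
$$R_n(\Phi_n)\ge n^{\delta}\big(n^{-1/2-a}+\bar\kappa_n(\Phi_n,1)\big).$$

## 5 Explicit Rates and the Price of Passive Sampling

We evaluate the formula on three functionals. The first is the target second moment $\Phi_{\rm mom}(f)=\int f^2p^*$, with $p^*\in L^2$.

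For the second, let $\Omega_-=\{x\in\Omega:x_1\le1/2\}$. Regard $f(x)$ and $f(x+e_1/2)$ as the control and treated outcomes of a unit with covariate $x\in\Omega_-$. For an integer $q\ge2$ and a target density on $\Omega_-$ bounded above and away from zero, the $q$-th moment of the treatment effect is
$$\Phi_{\rm eff}(f)=\int_{\Omega_-}\big(f(x+e_1/2)-f(x)\big)^qp^*(x)\,dx .$$

For the third, let $d\ge2$ and let $\mathcal R$ be the Fourier multiplier with symbol $\omega_1\omega_2/|\omega|^2$. Let $\chi$ be smooth, compactly supported in $(0,1)^d$ and equal to one on some cube. Put
$$\Phi_{\rm Riesz}(f)=\langle\chi f,\mathcal R(\chi f)\rangle .$$
Forms of this type arise when the coefficient of an elliptic equation is perturbed.

**Theorem 3 (Three different rates).** *For every $s>0$,*
$$\begin{aligned}
R_n(\Phi_{\rm mom})&\approx n^{-\frac12-\frac sd},\\
R_n(\Phi_{\rm eff})&\approx n^{-\frac12-\frac sd}+n^{-\frac{2s}d-\frac{2s}{d+4s}},\\
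R_n(\Phi_{\rm Riesz})&\approx n^{-\frac12-\frac sd}+n^{-\frac{2s}d-\frac{2s}{d+4(s-1)_+}}.
\end{aligned}$$

Next, let $R_n^{\rm act}(\Phi)$ be the minimax risk of randomized algorithms that evaluate $f$ at $n$ adaptively chosen points.

**Theorem 4 (Worst-case rates).** *For every $s>0$ and $\gamma>1$,*
$$\sup_{\Phi\in\mathcal C^\gamma}R_n(\Phi)\approx n^{-\min\{\frac12+\frac sd,\ \frac{\gamma s}d,\ \frac{2s}d+\frac{2s}{d+4s}\}},\qquad
\sup_{\Phi\in\mathcal C^\gamma}R_n^{\rm act}(\Phi)\approx n^{-\min\{\frac12+\frac sd,\ \frac{\gamma s}d,\ \frac{4s}d\}}.$$

Thus source labels give the moment rate on all of $\mathcal C^\gamma$ exactly when $s\ge d/4$ and $\gamma\ge1+d/(2s)$. With chosen points, the first condition becomes $s\ge d/6$. For $\gamma\ge4$ and $s<d/4$, every admissible source distribution is polynomially worse than chosen points. No such gap exists for integrals.

## 6 Conclusion

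Two-stage calibration remains minimax optimal for general smooth functionals once the second stage uses pairs and triples of residuals. For $s\ge d/6$, the Hessian determines the rate of each functional, and this rate can be polynomially slower than the rate for moments.

Several questions remain. We assumed Hölder smoothness and known distributions, and we did not optimize logarithmic factors or computation. For $s<d/6$, the risk of an individual non-quadratic functional is determined only down to $n^{-4s/d}$. By Proposition 1, a uniform formula reaching the moment rate would have to involve third derivatives.

## A Appendix

By *bumps at scale $t$* we mean functions $\phi_k=c\,t^s\phi((\cdot-z_k)/t)$ supported in $K\asymp t^{-d}$ disjoint cubes of side $t$. Here $\phi\ne0$ is smooth with compact support in $(0,1)^d$, so $\|\phi_k\|_2^2\asymp t^{2s+d}$. For small $c$ and $|\omega_k|\le1$, the sum $\sum_k\omega_k\phi_k$ lies in $\mathcal F$. If $t\le h$, it lies in $\mathcal G$.

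An event is *overwhelming* if its probability is at least $1-n^{-C_0}$, where $C_0$ can be made arbitrarily large by adjusting constants.

### A.1 Proof of Theorem 1

**Proof Sketch.** Duality turns (2) into a direction in which the covariance of a Gaussian prior can be moved. We add a smooth Gaussian field to the unknown function, and show that it acts on the labels like independent noise. The move then has bounded Fisher information, and the Cramér–Rao inequality applies.

**Lemma 1 (A smooth field that acts as noise).** *Let $s<d/4$. There are a centered Gaussian field $\xi$ on $\Omega$ and a constant $C_1\ge1$ with the following properties. Put*
$$b(x,x')=\begin{cases}C_1\varrho(x,x')^{-2},&|x-x'|\le2h,\\1,&\text{otherwise},\end{cases}\qquad \tau_i=C_1\varepsilon^{-2}\prod_{j\ne i}b(x_i,x_j).$$

*(i) For some $\Lambda\lesssim1$, the event $\xi\in\Lambda\mathcal G$ is overwhelming. Also $\mathbb E\|\xi\|_\infty^4\lesssim\varepsilon^4$, and the covariance operator of $\xi$ on $L^2$ has norm at most $C/N$.*

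*(ii) If the points $x_i$ are $n^{-3}$-separated, the covariance matrix of $(\xi(x_i))_{i\le n}$ dominates $\operatorname{diag}(1/\tau_i)$.*

*(iii) For i.i.d. source points, separation holds with probability $1-O(1/n)$, and*
$$\mathbb E[\tau_1^2\mid x_1]\le C\varepsilon^{-4},\qquad \mathbb E[\tau_1\tau_2\mid x_1,x_2]\le C\varepsilon^{-4}\varrho(x_1,x_2)^{-4}.$$
*If $x_1,x_2,x_3$ are more than $4h$ apart, then $\mathbb E[\tau_1\tau_2\tau_3\mid x_1,x_2,x_3]\le C\varepsilon^{-6}$.*

*Proof.* Fix an integer $\nu>\ell+2+d$. Let $\zeta_r$ be independent stationary Gaussian fields on $\mathbb R^d$ with spectral density $(1+|\omega|^2)^{-\nu}$. Their Cameron–Martin space is $\mathcal W^{\nu,2}(\mathbb R^d)$, in which functions with disjoint supports are orthogonal. Set
$$\xi=\sum_r r^s\zeta_r(\cdot/r),$$
where $r$ runs over the $O(\log n)$ scales $2^{-j}h\ge n^{-3}/8$ with $j\ge0$.

(i) The $C^{\ell+1}$ norm of $\zeta_r$ on a unit cube has Gaussian tails. A union bound over polynomially many cubes shows that the term at scale $r$ has Hölder norm $\lesssim1$ and uniform norm $\lesssim r^s$. This holds both overwhelmingly and in fourth moment. The covariance operator of this term has norm at most $Cr^{2s+d}$. Now sum over $r$.

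(ii) We claim that each $y\in\mathbb R^n$ has an interpolant of squared Cameron–Martin norm at most $\sum_i\tau_iy_i^2$. Let $\psi$ be smooth and supported in the open unit ball, with $\psi(0)=1$.

(Case I) Suppose $s<1$. Let $t_i$ be the largest scale not exceeding half the distance from $x_i$ to its nearest neighbour. The functions $u_i=\psi((\cdot-x_i)/t_i)$ have disjoint supports. Assign $u_i$ to scale $t_i$. Then $\sum_iy_iu_i$ has squared norm at most $C\sum_it_i^{-2s}y_i^2$. Since $t_i^{-2s}\le C\varepsilon^{-2}\max_{j\ne i}\varrho(x_i,x_j)^{-2}$, the claim follows for large $C_1$.

(Case II) Suppose $s\ge1$. Use only the scale $h$, and put
$$u_i(x)=\psi\Big(\frac{x-x_i}h\Big)\prod_{j:\,0<|x_j-x_i|\le h}\frac{\langle x-x_j,x_i-x_j\rangle}{|x_i-x_j|^2}.$$
Then $u_i(x_j)=\mathbb 1\{i=j\}$. In the variable $x/h$, each affine factor has $C^\nu$ norm at most $C/\varrho(x_i,x_j)$ on the support of $u_i$. Hence
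$$\|u_i\|^2\le C\varepsilon^{-2}\prod_{j:\,0<|x_j-x_i|\le h}C\varrho(x_i,x_j)^{-2}.$$
Let $n_i$ count the other points within $2h$ of $x_i$. Since disjoint supports are orthogonal, $\|\sum_iy_iu_i\|^2\le\sum_i(1+n_i)y_i^2\|u_i\|^2$. The bound $1+n_i\le2^{n_i}$ gives the claim.

By the claim, $\langle z,y\rangle^2\le(\sum_i\tau_iy_i^2)\operatorname{Var}(\sum_iz_i\xi(x_i))$ for all $y,z$. Taking $y_i=z_i/\tau_i$ proves (ii).

(iii) Separation follows from a union bound. By (1), $\mathbb E\,b(x,X)^2\le1+C/n$ for $X\sim p^\circ$, uniformly in $x$. By Cauchy–Schwarz, the same bound holds for $\mathbb E\,b(x,X)b(x',X)$. Each unconditioned point therefore contributes an independent factor of mean at most $1+C/n$. For $\tau_1\tau_2$, the conditioned pair contributes $b(x_1,x_2)^2$. For the triple product, each other point is within $2h$ of at most one of the three, so the same argument applies. ∎

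For a signed measure $\pi$ on $\mathcal G$, put $\Delta_\pi=\int g\otimes g\,d\pi(g)$. Define
$$\|\Delta\|_\varrho^2=n\int\Delta(x,x)^2\,dx+n^2\iint\Delta^2\varrho^{-4}.$$

**Lemma 2 (Duality).** *If $s<d/4$ and $\|A\|_*<\infty$, then*
$$\kappa_n(A)=\sup\Big\{\int A(g,g)\,d\pi:\ |\pi|(\mathcal G)\le1,\ \|\Delta_\pi\|_\varrho\le\varepsilon^2\Big\},$$
*and finitely supported $\pi$ suffice.*

*Proof.* In $L^2(\Omega)\oplus L^2(\Omega^2)$, put
$$z(g)=\varepsilon^{-2}(\sqrt n\,g^2,\ n\varrho^{-2}g\otimes g),\qquad u=\varepsilon^2(v/\sqrt n,\ \varrho^2H/n).$$
The set $\mathcal G$ is compact in the uniform norm, and $z$ is continuous by (1). Hence the closed absolutely convex hull $\mathcal D$ of the points $(A(g,g),z(g))$ is compact. By (2) and the minimax theorem,
$$\kappa_n(A)=\inf_u\max_{(t,z)\in\mathcal D}\{t-\langle u,z\rangle+\|u\|\}=\max\{t:(t,z)\in\mathcal D,\ \|z\|\le1\}.$$
Every admissible $\pi$ gives a feasible point. Conversely, a feasible point can be approximated by a finite combination, which becomes admissible after an arbitrarily small rescaling. ∎

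*Proof of Theorem 1.* For the first assertion we may assume $s<d/4$ and $\gamma>2$. Fix $f_0\in\theta\mathcal F$ and put $A=D^2\Phi(f_0)$.

**Step 1: reduction to the Hessian.** For $g\in(1-\theta)\mathcal G$, both $f_0\pm g$ lie in $\mathcal F$, and
$$\Phi(f_0+g)+\Phi(f_0-g)-2\Phi(f_0)=A(g,g)+O(\varepsilon^{\min\{\gamma,4\}}).$$
The values $g(x_i)$ determine the labels of both functions. Apply a nearly minimax estimator, clipped to $[-1,1]$, to each of them, and rescale $g$. For any $\Lambda\lesssim1$, this gives an estimator $T$ of $A(g,g)$ with $|T|\lesssim1$. Its root mean squared error on $\Lambda\mathcal G$ is
$$\lesssim R':=R_n(\Phi)+\varepsilon^{\min\{\gamma,4\}}+\varepsilon^2/\sqrt n .$$
For a polynomial of degree at most two, the middle term is absent. It suffices to prove $\kappa_n(A)\lesssim R'$.

**Step 2: the priors.** Take a nearly optimal $\pi=\sum_k\pi_k\delta_{g_k}$ in Lemma 2. Replace each $g_k$ by $\int g_k((1-t)\,\cdot+tz)\sigma(z)\,dz$, where $\sigma$ is a smooth density with compact support in $(0,1)^d$ and $t=n^{-C}$. This operation preserves $\mathcal G$ and moves $g_k$ by $O(t^\alpha)$ uniformly. It also bounds the derivatives of each fixed order by a power of $n$. By (1), for large $C$ the kernel $\Delta=\sum_k\pi_kg_k\otimes g_k$ satisfies
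$$\|\Delta\|_\varrho\le2\varepsilon^2,\qquad\sum_k\pi_kA(g_k,g_k)\ge\kappa_n(A)-\varepsilon^2/\sqrt n.\tag{5}$$

For $\lambda\in[0,1]$ and independent standard normal $Z_k$, let
$$G=\sum_k(|\pi_k|+\lambda\pi_k)^{1/2}Z_kg_k,\qquad F=G+\xi,$$
with $\xi$ independent of $G$. The covariance of $G$ is $\Sigma+\lambda\Delta\preceq2\Sigma$, where $\Sigma=\sum_k|\pi_k|g_k\otimes g_k$.

We check that $G$ is a valid prior. The set $\mathcal G$ is defined by constraints $|L(g)|\le1$, where $L$ is a rescaled point evaluation, a derivative evaluation or a Hölder quotient. Each $L(G)$ is Gaussian with variance at most two. These functionals have $\delta$-nets of size $\delta^{-C}$ in the dual norm of $C^{\ell+2}$. Moreover, Sobolev embedding gives $\mathbb E\|G\|_{C^{\ell+2}}^2\le C\,\mathbb E\|G\|_{\mathcal W^{\nu,2}}^2\le n^{C}$.

A union bound and Lemma 1(i) now show that $F\in\Lambda\mathcal G$ is overwhelming for some $\Lambda\lesssim1$. Since $T$ is bounded and $A(F,F)$ has a bounded fourth moment, applying $T$ to the labels $F(x_i)$ gives
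$$\mathbb E_\lambda|T-A(F,F)|^2\lesssim R'^2\quad\text{for all }\lambda\in[0,1].\tag{6}$$

**Step 3: the information.** Reveal in addition $Y=G+N^{-1/2}Z$, where $Z$ is an independent standard Gaussian vector in the span of the $g_k$ in $L^2$. Given a separated design, $(F(x_1),\dots,F(x_n),Y)$ is centered Gaussian. By Lemma 1(ii), its covariance $\Gamma_\lambda$ dominates
$$\Gamma=\operatorname{diag}(\tau_1^{-1},\dots,\tau_n^{-1},N^{-1}I).$$
Twice its Fisher information about $\lambda$ is therefore
$$\begin{aligned}\|\Gamma_\lambda^{-1/2}\dot\Gamma_\lambda\Gamma_\lambda^{-1/2}\|_{\rm HS}^2&\le\|\Gamma^{-1/2}\dot\Gamma_\lambda\Gamma^{-1/2}\|_{\rm HS}^2\\&=\sum_{i,j}\tau_i\tau_j\Delta(x_i,x_j)^2+2N\sum_i\tau_i\|\Delta(x_i,\cdot)\|_2^2+N^2\|\Delta\|_2^2 .\end{aligned}$$
By Lemma 1(iii) and (5), the last expression has mean at most $C\varepsilon^{-4}\|\Delta\|_\varrho^2\le C$.

Hence, with probability at least $1/2$, the design is separated and the information is bounded by a constant for all $\lambda$. From now on we condition on this event. The law of $(F,Y)$ is unchanged, and (6) worsens by at most a factor two.

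**Step 4: removing the prior fluctuation.** Let $M=\Sigma(\Sigma+N^{-1}I)^{-1}$ and $\bar G=MY$. For every $\lambda$,
$$\operatorname{Cov}(\bar G)\preceq2M(\Sigma+N^{-1}I)M\preceq2\Sigma,$$
$$\operatorname{Cov}(G-\bar G)\preceq2\big[(I-M)\Sigma(I-M)+N^{-1}M^2\big]=2M/N .$$
Put $u=F-\bar G$ and $u'=A(F+\bar G)$, so that $A(F,F)-A(\bar G,\bar G)=\langle u,u'\rangle$. We have
$$\operatorname{tr}(A\Sigma A^*)=\sum_k|\pi_k|\,\|Ag_k\|_2^2\le\varepsilon^2 .$$
Together with Lemma 1(i), these bounds give $\|\operatorname{Cov}(u)\|\le C/N$ and $\mathbb E\|u'\|_2^2\lesssim\varepsilon^2$. The pair $(u,u')$ is jointly Gaussian, so Wick's formula yields
$$\operatorname{Var}\langle u,u'\rangle\le2\|\operatorname{Cov}(u)\|\,\mathbb E\|u'\|_2^2\lesssim\varepsilon^4/n .$$
By (6), the statistic $S=T-A(\bar G,\bar G)$ thus has standard deviation $\lesssim R'$ for every $\lambda$. Integrating the Cramér–Rao inequality over $\lambda$ gives $|\mathbb E_1S-\mathbb E_0S|\lesssim R'$.

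On the other hand, (6) shows that up to an error $\lesssim R'$,
$$\mathbb E_1S-\mathbb E_0S=\sum_k\pi_kA(g_k,g_k)-\operatorname{tr}(MAM\Delta).$$
Since $M^2\preceq N\Sigma$, we have $\|AM\|_{\rm HS}^2\le N\varepsilon^2=n$. The trace is therefore at most $\sqrt n\,\|\Delta\|_2\le2\varepsilon^2/\sqrt n$ in absolute value. Now (5) gives $\kappa_n(A)\lesssim R'$.

**Step 5: the first-order bound.** Let $s$ and $\gamma>1$ be arbitrary, and let $\Phi$ be fixed and non-constant. Then some $f_0\in\theta'\mathcal F$ with $\theta'<1$ has influence function $\varphi\ne0$. Take nonnegative bumps on a grid of $K\asymp n$ cubes, with $K\ge2\bar bn$. Let $f=f_0+\sum_k\omega_k\phi_k$, where the $\omega_k$ are independent with density $\cos^2(\pi\omega/2)$ on $[-1,1]$. For small $c$ we have $f\in\mathcal F$.

Condition on the design and on the coefficients of all occupied cubes. The scores of the remaining coefficients are orthogonal and have constant variance. Integration by parts and Bessel's inequality bound the conditional variance of $\Phi(f)$ from below by
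$$c\sum_{k\text{ empty}}\langle\bar\varphi,\phi_k\rangle^2,$$
where $\bar\varphi$ is the conditional mean of the influence function at $f$. By Definition 1, $\|\bar\varphi-\varphi\|_2=o(1)$ uniformly. Each cube is empty with probability at least $1/2$, so
$$R_n(\Phi)^2\ge c\sum_k\langle\varphi,\phi_k\rangle^2-o(1)\|\phi_1\|_2^2 .$$
The ratio $\sum_k\langle\varphi,\phi_k\rangle^2/\|\phi_1\|_2^2$ tends to a positive multiple of $\|\varphi\|_2^2$. This is a Riemann sum for continuous $\varphi$, and it extends to $L^2$ by density. Since $\|\phi_1\|_2^2\asymp1/N$, the proof is complete. ∎

### A.2 Proof of Theorem 2

**Lemma 3 (First stage).** *The event $f-\hat f\in\Lambda_0\mathcal G$ is overwhelming, uniformly over $f\in\mathcal F$. Every $g\in\mathcal G$ satisfies $|g(x)-g(x')|\le C\varepsilon\varrho(x,x')$.*

*Proof.* It is overwhelming that $\mathcal S_1$ meets every cell of a grid of side $\delta\asymp(\log n/n)^{1/d}$. The residual $g=f-\hat f$ lies in $2\mathcal F$ and is bounded by $\varepsilon$ on $\mathcal S_1$. On a cube made of a large constant number of cells, $g$ is within $C\delta^s$ of a polynomial $P$ of degree at most $\ell$. By Markov's polynomial inequality, the maximum of $|P|$ on this cube is at most twice its maximum over the sample points in it. Hence $\|g\|_\infty\le C(\delta^s+\varepsilon)$.

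The second assertion is immediate for $s\le1$. For $s>1$, the Taylor polynomial of $g$ at any point is bounded by $C\varepsilon$ on a cube of side $h$ containing that point. Markov's inequality then gives $\|\nabla g\|_\infty\le C\varepsilon/h$. ∎

We will use Hoeffding's variance bound for U-statistics. In our notation, $\mathbb EU_j(u)=\int u$ and
$$\operatorname{Var}U_j(u)\le C\sum_{\emptyset\ne S\subset\{1,\dots,j\}}n^{-|S|}\Big\|\int u\,dx_{S^c}\Big\|_2^2 .\tag{7}$$

**Lemma 4 (Multilinear terms).** *Let $j\in\{2,3\}$ and $1\le W\le n$. For every symmetric $j$-linear form with $\|A\|_*\le1$, there is a kernel $B$ such that, for all $g\in\Lambda_0\mathcal G$,*
$$\big(\mathbb E|U_j(B\,g^{\otimes j})-A(g,\dots,g)|^2\big)^{1/2}\lesssim\varepsilon^j\big(W^{-aj/(j-1)}+\sqrt{W/n}\big).$$

*Proof.* By homogeneity we may take $g\in\mathcal G$. Let $h_0\in(h/2,h]$ be a power of two. Let $\Pi_l$ be the orthogonal projection onto piecewise polynomials of degree at most $\ell$ on the grid of side $2^{-l}h_0$. Put $Q_0=\Pi_0$, $Q_l=\Pi_l-\Pi_{l-1}$ and $V_l=2^{ld}$. These operators are uniformly bounded on $L^2$ and $L^\infty$, and
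$$\|Q_lg\|_\infty+\|g-\Pi_lg\|_\infty\le C\varepsilon V_l^{-a}.$$
Stop at the first level with $V_l\ge n^2$. This costs at most $C\varepsilon^jn^{-2a}$.

For a tuple of levels $\mathbf l$, let $B_{\mathbf l}$ be the kernel of $A(Q_{l_1}\cdot,\dots,Q_{l_j}\cdot)$. Define
$$W_{\mathbf l}=\frac{\prod_iV_{l_i}}{\max_iV_{l_i}},\qquad B=\sum_{W_{\mathbf l}\le W}B_{\mathbf l}.$$
Since $\prod_iV_{l_i}\ge W_{\mathbf l}^{j/(j-1)}$, each omitted tuple contributes a bias of at most $C\varepsilon^jW^{-aj/(j-1)}$.

Fix a retained tuple and a set $S$ in (7). Integrating out $x_{S^c}$ fills the slots outside $S$ with the functions $Q_{l_i}g$. We bound the $L^2$ norm of the remaining kernel as follows. Leave free a slot in $S$ of highest level. In each other slot $i\in S$, insert an independent random-sign sum of the cube-wise orthonormal basis of the range of $\Pi_{l_i}$. This sum has uniform norm at most $C\sqrt{nV_{l_i}}$.

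The mean squared $L^2$ norm of the resulting linear functional equals the squared norm of the kernel. Since $\|A\|_*\le1$, it is at most $C\varepsilon^{2(j-|S|)}n^{|S|-1}W_{\mathbf l}$. The factors $g(x_i)$ with $i\in S$ contribute at most $\varepsilon^{2|S|}$. So (7) bounds the variance for this tuple by $C\varepsilon^{2j}W_{\mathbf l}/n$. Summing over the $O(\log^jn)$ tuples proves the lemma. ∎

*Proof of Theorem 2.* Since $\mathcal C^\gamma\subset\mathcal C^4$ for $\gamma>4$, assume $\gamma\le4$. Because the output is clipped, we may condition on $\mathcal S_1$ and assume the event of Lemma 3. The Taylor remainder is then $\lesssim\varepsilon^\gamma$. By (7), the linear term has error $\lesssim\varepsilon/\sqrt n$.

By Lemma 4, the cubic term has error $\lesssim n^{-4a}+n^{-3a-1/6}$. This is $\lesssim r_n$, because
$$3a+\tfrac16=\tfrac23\cdot4a+\tfrac13\big(\tfrac12+a\big).$$
For a polynomial of degree at most two, take $\gamma=4$. The remainder and the cubic term then vanish.

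For the quadratic term, Lemma 4 with $W=n^{1/(1+4a)}$ gives, for every $s$, an error
$$\lesssim n^{-2a-2a/(1+4a)}.\tag{8}$$
When $a\ge1/4$, this is $\lesssim n^{-1/2-a}$.

It remains to analyse (4) when $a<1/4$. Put $\kappa=\kappa_n(A)+\varepsilon^2/\sqrt n$ and $\bar H(x)=\int|H_0(x,x')|\,dx'$. By (2), Cauchy–Schwarz and (1),
$$\|H_1\|_2\le\|\varrho^2H\|_2\le n\kappa/\varepsilon^2,\qquad\|v\|_2+\|\bar H\|_2\le C\sqrt n\,\kappa/\varepsilon^2.\tag{9}$$
The average in (3) is unbiased for $H_1g$, and $g$ is feasible. Therefore $e\in2\Lambda_0\mathcal G$ and
$$\mathbb E\|H_1e\|_2^2\lesssim\varepsilon^2\|H_1\|_2^2/n.\tag{10}$$

Now condition on $\mathcal S_2$ as well. By the symmetry of $H_0$, the mean of (4) is
$$A(\hat g,\hat g)+2A(\hat g,e)+\int ve^2+\iint H\,e\otimes e .$$
By (2), this is within $4\Lambda_0^2\kappa$ of $A(g,g)$. By (7) and Lemma 3, the variance of (4) is
$$\lesssim\frac{\varepsilon^4}n\big(1+\|v\|_2^2+\|\bar H\|_2^2\big)+\frac{\varepsilon^2}n\|H_1e\|_2^2+\frac{\varepsilon^4}{n^2}\|\varrho^2H\|_2^2 .$$
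By (9) and (10), its expectation is $\lesssim\kappa^2$. Since $\hat f\in\mathcal F$, we have $\kappa\le\bar\kappa_n(\Phi,1)+n^{-1/2-a}$. ∎

### A.3 Proof of Proposition 1

Take $K$ bumps $\phi_{k,1}$ at scale $t$ in $\{x_1<1/4\}$, with $\phi$ orthogonal to all polynomials of degree at most $\ell$. Let $\phi_{k,2}$ and $\phi_{k,3}$ be their translates by $e_1/3$ and $2e_1/3$. Put
$$c_{k,j}(f)=\frac{\langle f,\phi_{k,j}\rangle}{\|\phi_{k,j}\|_2^2},\qquad\Phi_n(f)=\frac{c\,t^{3s}}K\sum_k\prod_{j=1}^3c_{k,j}(f).$$
The quantity $t^s|c_{k,j}(f)|$ is at most a constant times the average of $|f|$ on the corresponding cube. Hence $\Phi_n\in\mathcal C^4$ for small $c$. For $f\in\mathcal F$, the vanishing moments give $|c_{k,j}(f)|\le C$. The Hessian therefore has a kernel of $L^2$ norm at most $Ct^s\sqrt K$, and
$$\bar\kappa_n(\Phi_n,1)\le CK^{1/2-a}/N.\tag{11}$$

Let $f=\frac12(\sum_{k,j}\omega_{k,j}\phi_{k,j}+\xi/\Lambda)$. By Lemma 1, we can choose $\Lambda\lesssim1$ so that it is overwhelming that $f\in\mathcal F$ and all $|c_{k,j}(\xi/\Lambda)|\le1/2$. Under $\mathbb P_\pm$, let the signs be uniform subject to $\prod_j\omega_{k,j}=\pm1$ for every $k$. On the event above, $\pm\Phi_n(f)\ge cK^{-3a}$. Under $\mathbb P_0$, let the signs be independent.

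On a separated design, Lemma 1(ii) shows that the labels can be simulated from the observations
$$\sum_{k,j}\omega_{k,j}\phi_{k,j}(x_i)+\Lambda^{-1}\tau_i^{-1/2}Z_i$$
with independent standard normal $Z_i$. In this model each sign passes through its own Gaussian channel, with signal-to-noise ratio $\eta_{k,j}=\Lambda^2\sum_i\tau_i\phi_{k,j}(x_i)^2$. Its posterior mean $\mu_{k,j}$ under $\mathbb P_0$ satisfies $\mathbb E_0\mu_{k,j}^2\le C\eta_{k,j}$.

The likelihood ratio of $\mathbb P_\pm$ to $\mathbb P_0$ is $\prod_k(1\pm\prod_j\mu_{k,j})$. Given the design, the Kullback–Leibler divergence is thus at most $C\sum_k\prod_j\eta_{k,j}$. By Lemma 1(iii), its mean is at most
$$C\Lambda^6K\big(NK^{-1-2a}\big)^3 .$$
Choose $K^{2+6a}$ to be a large constant multiple of $\Lambda^6N^3$. Pinsker's inequality then bounds the total variation distance between $\mathbb P_+$ and $\mathbb P_-$ by $1/2$. Consequently,
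$$R_n(\Phi_n)\ge cK^{-3a}\approx n^{-3a-3a/(2+6a)}.$$
For $a<1/6$, this exceeds $n^{-1/2-a}$ by a power of $n$. It also exceeds the right side of (11) by a power of $n$, since that side is $\approx K^{-3a-1/6}$. ∎

### A.4 Proof of Theorem 3

A constant multiple of each functional lies in $\mathcal C^4$. For $s\ge d/4$, all three claims follow from Corollary 1. Assume $s<d/4$.

(Case I) For $\Phi_{\rm mom}$, take $v=2p^*$ and $H=0$ in (2). This gives $\kappa_n\le C\varepsilon^2/\sqrt n$, and Corollary 1 applies.

(Case II) For $\Phi_{\rm eff}$, the upper bound follows from the proof of Theorem 2, using (8) for the quadratic term. For the lower bound, take $f_0(x)=x_1/2$. The Hessian $A$ at $f_0$ is a positive multiple of
$$g\mapsto\int_{\Omega_-}(g(x+e_1/2)-g(x))^2p^*(x)\,dx .$$
Take bumps $\phi_k$ in $\Omega_-$ at scale $t=N^{-2/(4s+d)}\le h$, and let $\phi_k'$ be their translates by $e_1/2$. With independent random signs, put $g_\pm=\sum_k\omega_k(\phi_k\pm\phi_k')$.

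Let $\pi$ be half the difference of the laws of $g_-$ and $g_+$. Then $\Delta_\pi=-\sum_k(\phi_k\otimes\phi_k'+\phi_k'\otimes\phi_k)$, which vanishes near the diagonal. Hence
$$\|\Delta_\pi\|_\varrho^2\le Cn^2t^{4s+d}=C\varepsilon^4,\qquad\int A(g,g)\,d\pi\ge ct^{2s}.$$
Lemma 2, applied to a constant multiple of $\pi$, gives $\kappa_n(A)\ge ct^{2s}=cn^{-2a-2a/(1+4a)}$. This exceeds $r_n$ by a power of $n$, so Theorem 1 gives the lower bound.

(Case III) For $\Phi_{\rm Riesz}$, define $t\le h$ by
$$t^{2s}=N^{-1}(t/h)^{2\alpha}t^{-d/2}.\tag{12}$$
Solving gives $t^{2s}=\varepsilon^2n^{-2s/(d+4(s-\alpha))}$. By Corollary 1, it suffices to prove $\kappa_n\asymp t^{2s}$.

For the upper bound, cut the symbol off smoothly at frequency $1/t$. The kernel $H$ of the resulting form satisfies $|H(x,x')|\le C(t+|x-x'|)^{-d}$, by summation over dyadic frequency bands. Since $4\alpha<d$,
$$\|\varrho^2H\|_2\le C(t/h)^{2\alpha}t^{-d/2}.$$
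The discarded part of the form is bounded by the energy of $\chi g$ at frequencies above $c/t$. For $g\in\mathcal F$ this is at most $Ct^{2s}$. So (2) and (12) give $\kappa_n\le Ct^{2s}$.

For the lower bound, take bumps at scale $t$ inside $\{\chi=1\}$ and independent uniform phases $\vartheta_k$. Put $\omega_\pm=C_2(1,\pm1,0,\dots,0)$ and
$$g_\pm(x)=\sum_k\phi_k(x)\cos(\langle\omega_\pm,x\rangle/t+\vartheta_k).$$
These functions lie in $\mathcal G$ when $c$ is small in terms of $C_2$.

Let $\pi$ be half the difference of their laws. Then $\Delta_\pi(x,x)=0$ and $|\Delta_\pi(x,x')|\le Ct^{2s}\mathbb 1\{|x-x'|\le Ct\}$. By (12),
$$\|\Delta_\pi\|_\varrho^2\le Cn^2t^{4s+d}(h/t)^{4\alpha}=C\varepsilon^4 .$$
By independence of the phases, $\mathbb E\Phi_{\rm Riesz}(g_\pm)$ equals a common factor of order $t^{2s}$ times
$$\int\frac{\omega_1\omega_2}{|\omega|^2}\,|\hat\phi(\omega-\omega_\pm)|^2\,d\omega .$$
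As $C_2\to\infty$, this integral tends to $\pm\frac12\int|\hat\phi|^2$. For a large fixed $C_2$, Lemma 2 gives $\kappa_n\ge ct^{2s}$. ∎

### A.5 Proof of Theorem 4

**Upper bounds.** The bound for $R_n$ follows from the proof of Theorem 2 with (8), because $2a+2a/(1+4a)\le4a$.

For chosen points, let $I_l$ be piecewise polynomial interpolation on the grids of Lemma 4. Then $\|f-I_lf\|_\infty\le C\varepsilon V_l^{-a}$. Expand $\Phi$ at $I_0f$, which costs $O(n)$ evaluations, and treat the linear term and the remainder as before.

Put $g_l=I_lf-I_{l-1}f$, and stop at the first level with $V_l\ge n^2$. One value of $g_l$ costs $O(1)$ evaluations of $f$. For $j\in\{2,3\}$, estimate $A_j(g_{l_1},\dots,g_{l_j})$ by applying $U_j$ to the kernel of $A_j(\Pi_{l_1}\cdot,\dots,\Pi_{l_j}\cdot)$ times $\bigotimes_ig_{l_i}$. Omit the tuple if $W_{\mathbf l}>n$.

The computation in Lemma 4 applies with $\|g_l\|_\infty\le C\varepsilon V_l^{-a}$ in every slot. It bounds the error for each tuple by
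$$C\varepsilon^jW_{\mathbf l}^{-aj/(j-1)}\min\{1,\sqrt{W_{\mathbf l}/n}\}\le C\varepsilon^j\big(n^{-1/2}+n^{-aj/(j-1)}\big)\le Cr_n .$$
The algorithm uses $O(n\log n)$ evaluations. Rescaling $n$ completes the upper bound.

**Lower bounds.** The term $2s/d+2s/(d+4s)$ for $R_n$ follows from Theorem 3 with $q=2$. We prove the other terms for $R_n^{\rm act}$, which suffices because $R_n^{\rm act}\le R_n$. Let $f_\omega=\sum_k\omega_k\phi_k$ with signs $\omega_k$. One evaluation reveals at most one sign.

(Case I) Take $K\asymp n$ nonnegative bumps with $K\ge2n$, and independent signs. At least $n$ signs remain unseen. The Bayes risk for $\int f$ is thus at least $c\sqrt n\,K^{-1-a}\asymp n^{-1/2-a}$.

(Case II) Take $K\asymp n$ with $K\ge32n$. The Varshamov–Gilbert bound gives sign vectors $\omega(\beta)$, indexed by $\beta\in\{\pm1\}^{4n}$, at mutual Hamming distance at least $K/8$. The functions $f_{\omega(\beta)}$ are $3\delta$-separated in $L^2$, for some $\delta\asymp\varepsilon$. With $\psi$ smooth, supported in $(-1,1)$ and $\psi(0)=1$, put
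$$\Phi_i(f)=c\,\delta^\gamma\sum_\beta\beta_i\,\psi\big(\|f-f_{\omega(\beta)}\|_2^2/\delta^2\big).$$
The summands have disjoint supports, so the $j$-th derivative on $L^2$ is bounded by $Cc\,\delta^{\gamma-j}$ for $j\le J+1$. Hence $\Phi_i\in\mathcal C^\gamma$ for small $c$.

Let $\beta$ be uniform. Each $\Phi_i$ may be estimated by its own adaptive algorithm, so we now randomize the indexing, by letting $\beta\mapsto\omega(\beta)$ be a uniformly random bijection onto the code. Then $\beta_1$ is a uniformly random balanced labeling of the $2^{4n}$ codewords. A deterministic algorithm that guesses this label is a binary decision tree of depth $n$ on $K$ signs. There are at most $(2K)^{2^{n}}$ such trees. By Hoeffding's inequality for sampling without replacement, a fixed tree is correct on more than $3/4$ of the codewords with probability at most $2\exp(-c2^{4n})$.

A union bound gives an indexing for which every tree errs on at least a quarter of the codewords. The same then holds, on average, for every randomized algorithm. Since $\Phi_1(f_{\omega(\beta)})=c\,\delta^\gamma\beta_1$, we obtain $R_n^{\rm act}(\Phi_1)\ge c\,n^{-\gamma a}$.

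(Case III) Let $K$ be a power of two, and let $O$ be the $K\times K$ Walsh–Hadamard matrix, normalized to be orthogonal. Aaronson and Ambainis (2018, Theorem 1) prove the following. Given $u,v\in\{\pm1\}^K$, a bounded-error randomized algorithm that distinguishes $|u^\top Ov|\le K/100$ from $u^\top Ov\ge3K/5$ must query at least $c\sqrt K/\log K$ coordinates.

Take $2K$ bumps $\phi_k,\phi_k'$, and put
$$\Phi(f)=c\sum_{k,l}O_{kl}\frac{\langle f,\phi_k\rangle\langle f,\phi_l'\rangle}{\|\phi_1\|_2^2}.$$
This is a bounded quadratic form on $L^2$, so it lies in $\mathcal C^\gamma$ for small $c$. At $f=\sum_ku_k\phi_k+\sum_lv_l\phi_l'$, it equals $u^\top Ov/K$ times a factor of order $K^{-2a}$. For $K\asymp n^2\log^4n$, the two cases cannot be distinguished with $n$ evaluations. Hence $R_n^{\rm act}(\Phi)\ge cK^{-2a}\gtrsim n^{-4a}$. ∎
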